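\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{mathpazo}
\usepackage{hyperref}

\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\dd{{\rm d}}
\def\GCD{{\rm GCD}}
\def\bull{\vrule height .9ex width .8ex depth -.1ex }

\newcounter{num}
\newenvironment{statement}[1]{\medbreak\refstepcounter{num}\noindent
  \textsc{#1} \thenum. --- \itshape}{\par\medbreak}
\newenvironment{aside}[1]{\medbreak\refstepcounter{num}\noindent
  \textit{#1} \thenum. --- }{\par\medbreak}
\newenvironment{algorithm}{\medbreak\refstepcounter{num}\noindent
  \textsc{Algorithm} \thenum. --- }{\par\medbreak}
\newenvironment{proof}{\smallbreak\noindent\textsc{Proof.} --- }
  {\quad\bull\par\smallskip}

\begin{document}

\begin{center}
{\LARGE Bézout identities for the heated rod:\\[4pt] a short proof}

\bigskip
Claude. Autonomous unpublished manuscript
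\end{center}
\bigskip

{\small
\noindent\textbf{Abstract.}
Let $a$ and $b$ be coprime positive integers of opposite parities. In
order to control a rod heated at an interior point, Ollivier built a
Bézout identity for $\cosh(ax)$ and $\cosh(bx)$ with $(a+b+1)/2$ terms,
all with coefficient $\pm2$ except the last, which has coefficient
$\pm1$. His proof combines an induction with three transition rules, a
termination argument and a count of the steps.

We write every term explicitly, using the residues of least absolute
value of $0,a,2a,\ldots$ modulo $a+b$. The identity is then a telescoping
sum. This gives the whole theorem in a few lines, including the degree
bounds and the values of all partial sums. The proof requires $a+b$ to be
odd, but does not require $a$ and $b$ to be coprime.
\par}

\section*{Introduction}

\subsection*{Bézout relations and the heated rod}

A linear control system is \emph{flat}~\cite{FLMR95} when the module
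defined by its equations is free. A basis of this module is a \emph{flat
output}. For the heat equation on a rod insulated at one end, the
temperature at distance $\ell$ from that end is obtained by applying
$\cosh(\ell\,\partial_t^{1/2})$ to the temperature of the end itself. See
Laroche, Martin and Rouchon~\cite{LMR00}.

Ollivier~\cite{Oll23} joins two such rods, of lengths $a$ and $b$, and
takes the temperature of the junction as the control. A flat output is
then supplied by a Bézout relation between $\cosh(ax)$ and $\cosh(bx)$.
For integer lengths, this is a relation
\begin{equation}\label{eq:bezout}
L_1T_a+L_2T_b=1
\end{equation}
between Chebyshev polynomials. His main theorem~\cite[th.~9]{Oll23}
produces it term by term in the Chebyshev basis, when $a$ and $b$ are
coprime and of opposite parities. After each step but the last, the error
is a single term $\pm\cosh(kx)$, which leads to an algorithm with
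$O(a+b)$ operations.

For the GCD of Chebyshev polynomials, see also Rayes, Trevisan and
Wang~\cite{RTW05}. Small Bézout coefficients for some pairs of cyclotomic
polynomials are obtained by Dunand~\cite{Dun09}.

\subsection*{From reflections to a rotation}

The only earlier proof of the theorem known to us is the original one. It
follows the frequency $k\ge0$ of the error. For $a<b$, the next frequency
is $|2a-k|$, $2b-k$ or $2a+k$, the choice depending on the size of $k$ and
on the previous frequency. One must then show that this walk reaches a
value where the error can be cancelled. To find its length, one must also
show that it visits every even integer from $0$ to $a+b-1$, which is done
with an equivalence relation generated by three reflections and the
hypothesis $\GCD(a,b)=1$.

Our simplification is to give the frequency a sign. The three rules then
become a single one: add $a$ to the half-frequency, modulo $a+b$. All the
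sequences can be written down in advance, and both the termination and the
number of steps come from the congruence $(a+b)a\equiv0\pmod{a+b}$.

The ingredients are classical. Cancelling one error term at a time with
the product formula for $\cosh$ is Ollivier's idea. The walk with steps
$+a$ and $-b$ on $a+b$ consecutive integers is the Cayley graph of a
Christoffel word, see~\cite{BLRS08} and~\cite[\S2.1]{PR10}. The
alternating sum is the one that inverts $1+z$ modulo $z^n-1$ for odd $n$.
Sums along the orbits of a rotation are also used in wave control, for a
different problem, by Ammari and Sini~\cite[\S5]{AS26}.

\subsection*{Plan of the paper}

Section~\ref{sec:notations} fixes the notations. The theorem is stated
and proved in subsection~\ref{subsec:proof}, using only
formula~\eqref{eq:product} below. The rest of the paper recovers its
consequences: the linear time algorithm in subsection~\ref{subsec:algo},
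and the flat output of the discretized rod in section~\ref{sec:discr}.

\section{Hyperbolic cosines and Chebyshev polynomials}\label{sec:notations}

For $k\in\Z$, we write $C_k:=\cosh(kx)$, so that $C_0=1$ and $C_{-k}=C_k$.
Expanding into exponentials gives the product formula
\begin{equation}\label{eq:product}
2\,C_{s+t}\,C_{s-t}=C_{2s}+C_{2t}.
\end{equation}
For $k\ge0$, the Chebyshev polynomial $T_k$ is defined by
$T_k(\cosh x)=C_k$ and has degree $k$. One has $T_0=1$, $T_1=X$,
$T_{k-1}+T_{k+1}=2XT_k$ for $k\ge1$, and $T_{qk}=T_k\circ T_q$.

\section{An explicit Bézout identity}\label{sec:main}

\subsection{Description of the terms}\label{subsec:proof}

The following statement is~\cite[th.~9]{Oll23}, without the hypothesis
that $a$ and $b$ are coprime.

\begin{statement}{Theorem}\label{th:main}
Let $a$ and $b$ be positive integers with $a+b$ odd, and let
$m:=(a+b+1)/2$. There are integers $\alpha_i$, $f_i$, $k_i$, $c_i$, $d_i$,
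for $1\le i\le m$, such that
\begin{equation}\label{eq:main}
\sum_{i=1}^{j}c_i\cosh(f_ix)\cosh(\alpha_ix)=1+d_j\cosh(k_jx)
\qquad(1\le j\le m),
\end{equation}
with the following properties.

i) Either $\alpha_i=a$ and $0\le f_i<b$, or $\alpha_i=b$ and $0\le f_i<a$.

ii) Each $k_i$ is even and $0\le k_i\le a+b-1$.

iii) For $i<m$, $c_i=\pm2$ and $d_i=c_i/2$. Moreover $c_m=\pm1$ and
$d_m=0$, so that the complete sum equals $1$.
\end{statement}

\begin{proof}
Let $n:=a+b=2m-1$. As $n$ is odd, there is for each $i\ge0$ a unique
integer $s_i$ such that
\[
s_i\equiv ia\pmod n,\qquad |s_i|<n/2.
\]
We set $k_0:=2|s_0|=0$ and, for $1\le i\le m$,
\begin{equation}\label{eq:def}
\alpha_i:=|s_i-s_{i-1}|,\qquad f_i:=|s_i+s_{i-1}|,\qquad k_i:=2|s_i|.
\end{equation}
We take $c_i:=2(-1)^{i-1}$ and $d_i:=(-1)^{i-1}$ for $i<m$, then
$c_m:=(-1)^{m-1}$ and $d_m:=0$. Properties ii) and iii) hold by
definition.

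The difference $s_i-s_{i-1}$ is congruent to $a$ modulo $n$ and lies
strictly between $-n$ and $n$, so it is $a$ or $-b$. Together with
$\alpha_i+f_i=2\max(|s_i|,|s_{i-1}|)<a+b$, this gives~i).

By~\eqref{eq:product}, $2C_{f_i}C_{\alpha_i}=C_{k_{i-1}}+C_{k_i}$. For
$j<m$, the left side of~\eqref{eq:main} is therefore the telescoping sum
\[
\sum_{i=1}^{j}(-1)^{i-1}\left(C_{k_{i-1}}+C_{k_i}\right)
=1+(-1)^{j-1}C_{k_j}.
\]
Finally, $ma\equiv-(m-1)a\pmod n$, so $s_m=-s_{m-1}$. Hence $f_m=0$ and
$\alpha_m=k_{m-1}$. The last term is thus $(-1)^{m-1}C_{k_{m-1}}$, and
adding it to the preceding partial sum $1+(-1)^{m-2}C_{k_{m-1}}$
gives~$1$.
\end{proof}

From now on, $n$, $m$ and the sequences are those of this proof.

\begin{aside}{Example}
For $a=4$ and $b=7$, we reduce the multiples of $4$ modulo $11$.
\[
\begin{array}{|c|rrrrrrr|}
\hline
i        &0&1& 2&3& 4& 5& 6\\ \hline
s_i      &0&4&-3&1& 5&-2& 2\\
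\alpha_i & &4& 7&4& 4& 7& 4\\
f_i      & &4& 1&2& 6& 3& 0\\
k_i      &0&8& 6&2&10& 4& 4\\
c_i      & &2&-2&2&-2& 2&-1\\ \hline
\end{array}
\]
The resulting identity is
$(2C_4+2C_2-2C_6-1)\,C_4+(2C_3-2C_1)\,C_7=1$. Expanded in the order of the
table, it reads
\[
(1+C_8)-(C_8+C_6)+(C_6+C_2)-(C_2+C_{10})+(C_{10}+C_4)-C_4=1.
\]
\end{aside}

\begin{aside}{Remark}
a) Assume $a<b$ and $i<m$. If $s_i\le0$, then $k_{i+1}=|2a-k_i|$. If
$s_i>0$, then $k_{i+1}=2a+k_i$ when $k_i<b-a$, and $k_{i+1}=2b-k_i$
otherwise. These are the three rules of~\cite{Oll23}, and the sign of
$s_i$ is the information that was recovered there from the previous step.

b) When $a$ and $b$ are both odd, $T_a(0)=T_b(0)=0$ and no
relation~\eqref{eq:bezout} exists. For coprime $a$ and $b$, the parity
hypothesis is therefore necessary.
\end{aside}

\subsection{Algorithm and complexity}\label{subsec:algo}

By th.~\ref{th:main}, the polynomials
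\begin{equation}\label{eq:L}
L_1:=\sum_{\alpha_i=a}c_iT_{f_i},\qquad
L_2:=\sum_{\alpha_i=b}c_iT_{f_i}
\end{equation}
satisfy~\eqref{eq:bezout}, with $\deg L_1<b$ and $\deg L_2<a$. No other
pair does so. Indeed $T_a$ and $T_b$ are coprime by~\eqref{eq:bezout}, so
two choices of $L_1$ differ by a multiple of $T_b$ of degree less than
$b$, that is by $0$. The following loop thus computes the same cofactors
as those sought in~\cite[algorithm~10]{Oll23}.

\begin{algorithm}\label{algo}
\textbf{Input.} Positive integers $a$ and $b$ with $a+b$ odd.

\noindent\textbf{Output.} Arrays $A_1$ and $A_2$ such that
$L_1=\sum_{f<b}A_1[f]\,T_f$ and $L_2=\sum_{f<a}A_2[f]\,T_f$.
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\>Fill $A_1$ and $A_2$ with zeros; $m:=(a+b+1)/2$; $s:=0$; $c:=2$;\\
\>\textbf{for} $i$ \textbf{from} $1$ \textbf{to} $m$ \textbf{do}\\
\>\>\textbf{if} $i=m$ \textbf{then} $c:=c/2$ \textbf{fi};\\
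\>\>\textbf{if} $2(s+a)<a+b$\\
\>\>\>\textbf{then} add $c$ to $A_1[\,|2s+a|\,]$; $s:=s+a$\\
\>\>\>\textbf{else} add $c$ to $A_2[\,|2s-b|\,]$; $s:=s-b$ \textbf{fi};\\
\>\>$c:=-c$ \textbf{od};\\
\>\textbf{return} $A_1$, $A_2$.
\end{tabbing}
\end{algorithm}

The $i$th pass replaces $s=s_{i-1}$ by $s_i$ and records the term
$c_iT_{f_i}$, so the algorithm is correct. It performs $O(a+b)$ operations
on integers of $O(\log(a+b))$ bits. In the coprime case, the next
proposition shows that the number of operations is proportional to the
number of nonzero coefficients. It also recovers the covering property
from which the length of the walk is deduced in~\cite{Oll23}.

\begin{statement}{Proposition}\label{prop:distinct}
Assume that $a+b$ is odd and $\GCD(a,b)=1$. Then $k_0,\ldots,k_{m-1}$ are
the even integers from $0$ to $a+b-1$, each taken once, and
$f_1,\ldots,f_m$ are pairwise distinct. In particular, $L_1$ and $L_2$
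together have exactly $m$ nonzero coefficients in the Chebyshev basis.
\end{statement}

\begin{proof}
Both $a$ and $2$ are invertible modulo $n$. If $k_i=k_j$ with
$0\le i,j<m$, then $i\equiv\pm j\pmod n$, and $i=j$ because $i+j<n$. There
are exactly $m$ even integers from $0$ to $n-1$, so all of them occur.

If $f_i=f_j$ with $1\le i,j\le m$, then $2i-1\equiv\pm(2j-1)\pmod n$, so
$n$ divides $i-j$ or $i+j-1$. The first case forces $i=j$. The second
forces $i=j=m$, as $1\le i+j-1\le 2m-1=n$.
\end{proof}

\section{The discretized rod}\label{sec:discr}

We conclude with the application to finite differences given
in~\cite[\S4]{Oll23}, from which we take the use of the Chebyshev
recurrence. Let $q\ge1$ be an integer and $N:=q(a+b)$. With mesh $1/q$,
the rod is described by
\begin{equation}\label{eq:discr}
\dd_t\theta_p=q^2(\theta_{p-1}-2\theta_p+\theta_{p+1}),
\qquad 0\le p\le N,\quad p\ne qa,
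\end{equation}
where $\dd_t$ is the time derivative and $\theta_{qa}$ is the control. The
conventions $\theta_{-1}=\theta_1$ and $\theta_{N+1}=\theta_{N-1}$ express
the insulation of the ends.

\begin{statement}{Corollary}
Let $a$ and $b$ be positive integers with $a+b$ odd. The
$\R[\dd_t]$-module with generators $\theta_0,\ldots,\theta_N$ and
relations~\eqref{eq:discr} is free of rank one, and a flat output
is\footnote{The cofactor of $T_a$ acts on the piece of length $b$. The two
ends appear interchanged in the formula printed in~\cite[th.~13]{Oll23}.}
\[
z:=\sum_{\alpha_i=a}c_i\,\theta_{N-qf_i}
  +\sum_{\alpha_i=b}c_i\,\theta_{qf_i}.
\]
\end{statement}

\begin{proof}
With $D:=1+\dd_t/(2q^2)$, the relations read
$\theta_{p-1}+\theta_{p+1}=2D\theta_p$. By the Chebyshev recurrence, they
are equivalent to
\[
\theta_p=T_p(D)\theta_0\quad(0\le p\le qa),\qquad
\theta_{N-p}=T_p(D)\theta_N\quad(0\le p\le qb).
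\]
Let $E:=T_q(D)$. Comparing the two expressions of $\theta_{qa}$, we see
that the module is the quotient of the free module on $\theta_0$ and
$\theta_N$ by the single element
\[
w:=T_a(E)\theta_0-T_b(E)\theta_N.
\]
By the bounds i) of th.~\ref{th:main}, $z$ is the class of
$\tilde z:=L_2(E)\theta_0+L_1(E)\theta_N$. The determinant of
$(w,\tilde z)$ is $1$ by~\eqref{eq:bezout}. So $(w,\tilde z)$ is a basis
of the free module, and $z$ is a basis of the quotient.
\end{proof}

\section*{Conclusion}

For positive integers $a$ and $b$ with odd sum, the Bézout identity for
$\cosh(ax)$ and $\cosh(bx)$ is an alternating sum along the multiples of
$a$ modulo $a+b$. Each of its terms is given by~\eqref{eq:def} and can be
computed independently of the others. We have not addressed irrational
ratios $b/a$, for which~\cite{Oll23} reports numerical evidence of
convergence. The explicit formulas may be of use in that question.

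\end{document}
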